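\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{\Large\textbf{Sharp and Graded Frontiers in Hybrid Tax Enforcement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
H\"am\"al\"ainen, Ferraz and Castillo Ramos (2026) describe optimal tax enforcement with manipulable classification data by a sharp frontier: reports below it are checked at the fully deterring rate, and the others are not checked. We compare these policies with all audit policies in their model. Every policy is weakly dominated by one with a \emph{graded} frontier, and the best sharp policy can collect an arbitrarily small share of the attainable declared tax. Suppose, however, that the authority may publicly randomize between two policies and meet its budget in expectation. The worst-case share is then exactly $1$ if the enforcement index increases in every class, exactly $1/e$ if it decreases in every class, and exactly $r/e$ without a shape restriction, where $r$ is the cost of a data audit relative to a profit audit. In the increasing case we find the optimum in closed form. With an atomless class distribution and a budget above an explicit threshold, it needs no randomization and places every report under verification.

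\medskip
\textbf{Keywords:} \emph{Random audits, Data verification, Verification frontier, Enforcement index, Approximation}.
\textbf{JEL-codes:} D82, H26, H83.
\end{abstract}

\section{Introduction}

A tax authority that targets audits on self-reported characteristics invites firms to misreport them. H\"am\"al\"ainen, Ferraz and Castillo Ramos (2026), henceforth HFC, study an authority that responds by combining expensive profit audits with cheap data audits. Their main result is a global verification frontier. Each class is profit-audited up to its own cutoff and data-audited from there to a common frontier, always with the probability that just deters evasion. Their Lemma~1 gives this form, and their Propositions~1--3 give conditions on the cutoffs when the \emph{enforcement index}, the inverse hazard rate of tax liabilities, is monotone.

That analysis starts from the premise that each report is either fully deterred or left alone. The model allows more. An audit rate too low to deter evasion still makes a low report costly, so it can move a firm to a higher report that needs little checking. In this paper we admit all audit policies and determine how much of the frontier result survives.

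The global character of verification always survives. Without loss, the total probability of a check depends on the declared tax and not on the declared class (Lemma~\ref{lem:graded}). But this probability may have to decline gradually. Even with Weibull classes and a strictly decreasing index, there are budgets at which a graded frontier collects almost all tax due and every sharp frontier collects almost none (Proposition~\ref{prop:failure}).

Our main results measure the loss from sharp frontiers once the authority may publicly randomize over policies, with the budget holding in expectation. The table gives the infimum, over economies and budgets, of the share of optimal declared tax that sharp frontiers then collect. Each entry is exact for every cost ratio $r\in(0,1)$.

\begin{center}
\begin{tabular}{lcl}
\toprule
Enforcement index & Worst-case share & \\
\midrule
Increasing in every class & $1$ & Proposition~\ref{prop:extensive}\\
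Decreasing in every class & $1/e$ & Proposition~\ref{prop:intensive}\\
Unrestricted & $r/e$ & Proposition~\ref{prop:value}\\
\bottomrule
\end{tabular}
\end{center}

These guarantees hold without randomization whenever the best sharp policy maximizes a Lagrangian for the budget constraint. The first row also comes with an explicit solution. HFC's Proposition~3 selects the classes to be audited for a given frontier and multiplier. We solve for the frontier and the audited classes together, and prove that no other policy does better.

\subsection*{Illustrative example}

Half of the firms owe $0$ and half owe $1$, and a firm's true class reveals which. The budget pays for checking the data of the first half at $90$ percent of the fully deterring rate. A sharp frontier above zero requires the full rate, so it is unaffordable. The frontier must be zero, and nothing is collected.

Suppose instead that declarations below $0.9$ are checked at $90$ percent of the full rate, by a data audit in the low class and by a profit audit in the high class. Other declarations are not checked. A firm that owes $1$ and declares $x<0.9$ expects to pay $x+0.9(1-x)\ge0.9$, so it is willing to declare $0.9$. The same budget now collects $90$ percent of the tax due.

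Sections~\ref{sec:model} and~\ref{sec:sharp} present the model and the sharp benchmark. Section~\ref{sec:graded} treats unrestricted policies, and Section~\ref{sec:value} bounds the value of data. Sections~\ref{sec:lit} and~\ref{sec:conclusion} discuss earlier work and what remains open. The guarantees are proved in Appendix~\ref{app:proofs}, and the matching examples are in Appendix~\ref{app:examples}.

\section{Model}\label{sec:model}

\paragraph{Firms.}
We use HFC's model, written in units of tax. A firm with profit $y\ge\underline y$ has liability $t=T(y)-T(\underline y)\ge0$ and a true class $d$ with distribution $H_D$. Given $d$, liability has density $f_d$, distribution function $F_d$, survival function $S_d=1-F_d$ and finite mean $m_d$. We assume $\E t<\infty$ and write $\E_d$ for expectation given $d$. As in HFC, supports may be unbounded.

In these units HFC's enforcement index is $I_d=S_d/f_d$. It is \emph{decreasing} if $f_d/S_d$ is nondecreasing on $\{t\ge0:S_d(t)>0\}$. It is \emph{increasing} if $f_d>0$ and $I_d$ is nondecreasing on $(0,\infty)$.\footnote{The hazard rate integrates to infinity near the top of the support, so the index cannot increase throughout a bounded range of liabilities. Weibull liabilities have a decreasing index for shape $k\ge1$ and an increasing index for $k\le1$.}

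\paragraph{Audits and penalties.}
A firm declares a tax $x$ and a class $c$. The authority commits to measurable probabilities $\alpha_Y(x,c)$ of a profit audit and $\alpha_D(x,c)$ of a data audit. Detected evasion costs the firm $\pi>1$ per unit. Put
\[
p=\pi\alpha_Y,\qquad v=\pi(\alpha_Y+\alpha_D).
\]
Overstatement earns no reward, so $x\le t$. The firm minimizes its expected payment
\[
x+\kappa(t-x),\qquad \kappa=p(x,c)\text{ if }c=d,\qquad \kappa=v(x,c)\text{ if }c\ne d.
\]
A policy is always taken together with a measurable selection of optimal reports. Our upper bounds hold for every selection, and our constructions respect HFC's rule that ties are resolved in favor of the truth. We call a policy \emph{exclusive} if $\alpha_Y\alpha_D=0$ at every report. HFC impose exclusivity; we do not.

\paragraph{Costs.}
The two audits cost $\rho_Y$ and $\rho_D$, with $r=\rho_D/\rho_Y\in(0,1)$. We measure spending in units of $\rho_Y/\pi$, so HFC's budget $B$ becomes $b=\pi B/\rho_Y<1$. A firm that reports its true class costs the authority $(1-r)p+rv$. A detected misclassification triggers a profit audit, which must also be paid for, so a firm with $c\ne d$ costs at least $v$. In both cases the cost is at least $(1-r)\kappa+rv$.

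\paragraph{The authority's problem.}
Let $X=\E x$ be declared tax and $C$ expected cost, with class averages $X_d$ and $C_d$. The tax gap is $\E t-X$. HFC's problem of minimizing it is therefore equivalent to
\[
V(b)=\sup\{X:C\le b\}.
\]

\section{Benchmark--Sharp frontiers}\label{sec:sharp}

The policies in HFC's Lemma~1 have a frontier $\hat z\in[0,\infty]$ and cutoffs $z_d\le\hat z$, with
\[
p(x,d)=\one\{x<z_d\},\qquad v(x,d)=\one\{x<\hat z\}.
\]
We call them \emph{sharp}. A firm declares its true class and the tax $\min\{t,z_d\}$. If $z_d<\hat z$, the whole class is under verification and $C_d\ge r$. If $z_d=\hat z$, then $C_d=F_d(\hat z)$. Every sharp policy thus satisfies
\begin{equation}\label{eq:sharp}
X\le\E\min\{t,\hat z\},\qquad C_d\ge\min\{r,F_d(\hat z)\}\ge rF_d(\hat z).
\end{equation}
Let $V_S(b)$ be the value attainable with sharp policies. Let $V_0(b)$ be the value attainable with sharp policies that ignore data, meaning $z_d=\hat z$ for all $d$. All three values are defined for every $b\ge0$.

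A \emph{public lottery} draws a policy and announces it before firms report. Its cost is counted in expectation. Lotteries raise $V$, $V_S$ and $V_0$ to their least concave majorants $\bar V$, $\bar V_S$ and $\bar V_0$, and lotteries over two policies suffice for these suprema.

If a sharp policy of cost $b$ maximizes $X-\lambda C$ among sharp policies for some $\lambda\ge0$, then $V_S(b)=\bar V_S(b)$. At such budgets, every guarantee below for $\bar V_S$ is met by a single sharp policy. HFC derive their Propositions~1--3 from this Lagrangian.

\section{Equilibrium--Graded frontiers}\label{sec:graded}

A \emph{schedule} is a concave nondecreasing function $R$ on $[0,\infty)$ with $0\le R(t)\le t$. Write $R'$ for its right derivative and define
\[
x_R(t)=\begin{cases}t&\text{if }R(t)=t,\\[2pt] t-\dfrac{t-R(t)}{1-R'(t)}&\text{otherwise,}\end{cases}
\qquad\quad
v_R(x)=\sup_{t>x}\frac{(R(t)-x)^+}{t-x}.
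\]
The tangent to $R$ at $t$ meets the diagonal at $x_R(t)$. The rate $v_R(x)\in[0,1]$ is the smallest one at which declaring $x$ costs every $t\ge x$ at least $R(t)$, and it is nonincreasing in $x$. Since the tangent lies above $R$,
\begin{equation}\label{eq:tangent}
R(t)=x_R(t)+R'(t)\bigl(t-x_R(t)\bigr),\qquad v_R(x_R(t))=R'(t).
\end{equation}
If $Z\in[0,\infty]$ is a random variable with $\Pr(Z>t)=R'(t)$, then
\begin{equation}\label{eq:Z}
R(t)=\E\min\{t,Z\},\qquad (1-R'(t))\,x_R(t)=\E[Z;Z\le t].
\end{equation}
In particular, $x_R$ is nondecreasing and $0\le x_R\le R$.

A \emph{graded policy} consists of a common schedule $U$ and class schedules $R_d\le U$, with
\[
p(x,d)=v_{R_d}(x),\qquad v(x,d)=v_U(x).
\]
It is \emph{capped} if $R_d=\min\{U,z_d\}$ for constants $z_d\in[0,\infty]$. Sharp policies are the capped policies with $U(t)=\min\{t,\hat z\}$.

\begin{lemma}[Graded verification frontier]\label{lem:graded}
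Under a graded policy, it is optimal for type $(t,d)$ to declare its true class and the tax $x_{R_d}(t)$. The firm then costs the authority
\begin{equation}\label{eq:cost}
(1-r)R_d'(t)+r\,v_U(x_{R_d}(t)).
\end{equation}
For every policy there is a graded policy under which almost every firm declares at least as much and costs no more. If the original policy is exclusive, the graded policy can be taken capped. Conversely, the outcome of a capped policy is attained by an exclusive policy.
\end{lemma}

\begin{proof}
Under a graded policy, type $(t,d)$ pays at least $R_d(t)$ in its own class and at least $U(t)\ge R_d(t)$ in any other. By \eqref{eq:tangent}, the stated report attains $R_d(t)$ and has cost \eqref{eq:cost}.

Given any policy, set
\[
U(t)=\inf_{x\le t,\;c}\{x+v(x,c)(t-x)\},\qquad
R_d(t)=\min\Bigl\{U(t),\ \inf_{x\le t}\{x+p(x,d)(t-x)\}\Bigr\}.
\]
Then $R_d(t)$ is the payment of type $(t,d)$.\footnote{It is universally measurable in $d$, which suffices for all expectations below.} A line $x+\kappa(t-x)$ with $\kappa<1$ lies above the diagonal for $t<x$, and one with $\kappa\ge1$ lies weakly above it for $t\ge x$. So $U$ and $R_d$ are lower envelopes of the diagonal and of whole lines with slopes in $[0,1)$. Hence they are schedules.

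Let $R_d$ be differentiable at $t>0$, and let the firm choose $(x,c)$, facing the rate $\kappa$. If $\kappa<1$, its line is the tangent at $t$, so $\kappa=R_d'(t)$ and $x=x_{R_d}(t)$. If $\kappa\ge1$, then $R_d(t)=t$, so $\kappa\ge R_d'(t)$ and $x\le t=x_{R_d}(t)$. In both cases $v(x,c)\ge v_U(x)\ge v_U(x_{R_d}(t))$, and the original cost is at least \eqref{eq:cost}.

If the policy is exclusive, a report with $p>0$ has $p=v$ and is already counted in $U$. Thus $R_d=\min\{U,z_d\}$ with $z_d=\inf\{x:p(x,d)=0\}$. Conversely, a capped policy has $p(x,d)=0$ for $x\ge z_d$. Raising $p(x,d)$ to $v_U(x)$ for all $x<z_d$ makes it exclusive and changes no rate at a report that is filed.
\end{proof}

\subsection{Intensive-margin enforcement}

HFC's Lemma~1 correctly describes how to implement given cutoffs. As a description of the optimum it can fail, even with a strictly decreasing index and among exclusive policies.

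\begin{proposition}[Failure of the sharp frontier]\label{prop:failure}
For every $r\in(0,1)$ and $\varepsilon>0$ there is an economy with the following properties. Classes are uniform on $[0,1]$, and liabilities are Weibull with a strictly decreasing index and a scale that is smooth in $d$. At some budget $b<1$, an exclusive policy collects at least $(1-\varepsilon)\E t$, while $V_S(b)\le\varepsilon\,\E t$.
\end{proposition}

This failure comes from an indivisibility: a class below a sharp frontier must be verified at the full rate. A public lottery removes the indivisibility. The next result identifies the loss that remains.

\begin{proposition}[Intensive-margin guarantee]\label{prop:intensive}
Fix $r\in(0,1)$.
\begin{enumerate}
\item[(i)] If the index is decreasing in every class, then $\bar V_S(b)\ge\bar V(b)/e$ for every $b$.
\item[(ii)] Whatever the shape of the index, every exclusive policy satisfies $X\le e\,\bar V_S(C)$.
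\item[(iii)] Neither constant can be improved. For every $\varepsilon>0$ there are an economy of Weibull classes with strictly decreasing index and a budget $b<1$ at which an exclusive policy collects more than $(e-\varepsilon)\bar V_S(b)$.
\end{enumerate}
\end{proposition}

To see where the loss arises, consider a random sharp frontier with expected payment schedule $U$. It checks a truthful firm with liability $t$ at the rate $U'(t)$. A graded policy can let that firm declare $U(t)$ and check it only often enough to keep richer firms away. When $U$ is small and logarithmic, the most tempted firm owes about $et$, and the required rate is about $U'(t)/e$.

\subsection{Extensive-margin enforcement}

When the index increases, the problem with lotteries has an explicit solution. Rank classes by mean liability and let
\[
M(a)=\max\{\E[m_d\,\chi(d)]:0\le\chi\le1,\ \E\chi(d)=a\}
\]
be the tax owed by the share $a$ of firms in the highest-ranked classes. \emph{Full verification with share $a$} is the sharp policy with $\hat z=\infty$, with $z_d=\infty$ in those classes, and with $z_d=0$ in all others. It collects $M(a)$ and costs $r+(1-r)a$. If the marginal class is an atom of $H_D$, a lottery decides its treatment.

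Let $a^*$ be the largest maximizer of $M(a)/(r+(1-r)a)$ on $[0,1]$, and put $b^*=r+(1-r)a^*$.

\begin{proposition}[Extensive-margin optimum]\label{prop:extensive}
Suppose that the index is increasing in every class, and let $0<b<1$. Then
\begin{equation}\label{eq:solution}
\bar V(b)=\bar V_S(b)=
\begin{cases}
\dfrac{b}{b^*}\,M(a^*)&\text{if }b\le b^*,\\[10pt]
M\!\left(\dfrac{b-r}{1-r}\right)&\text{if }b\ge b^*.
\end{cases}
\end{equation}
For $b\ge b^*$, full verification with share $(b-r)/(1-r)$ is optimal. If $H_D$ is atomless, this policy uses no lottery, so $V(b)=V_S(b)=\bar V(b)$. For $b>b^*$, no sharp policy with a finite frontier attains $\bar V(b)$. For $b<b^*$, it is optimal to use full verification with share $a^*$ with probability $b/b^*$, and no audits otherwise.
\end{proposition}

The solution depends on the class distributions only through their means. The classes need not be stochastically ordered, and a class with a low mean may have the heaviest tail.

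The key step compares two classes under an arbitrary graded policy (Lemma~\ref{lem:pair}). If a high-mean class declares a share $w$ of what it owes, a low-mean class must be checked at an average rate of at least $w$, or else make up the difference in unproductive profit audits. The argument uses HFC's tax-gap objective, under which fines do not count as declared tax.

\begin{example}[Uniform class means]
Let $m_d$ be uniform on $(0,1]$, with an increasing index in every class. Then $M(a)=a-a^2/2$ and $b^*=\sqrt{r(2-r)}$. For $r=0.03$, full verification solves HFC's problem, without a lottery, at every budget $b\in[0.25,1)$.
\end{example}

\section{Value of data}\label{sec:value}

HFC show that optimally verified data cannot hurt the authority. We bound how much they can help. The same bound gives the worst case for sharp frontiers when the index is unrestricted.

\begin{proposition}[Largest value of data]\label{prop:value}
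In every economy and at every budget,
\[
\bar V(b)\le e\,\bar V_0(b/r)\le\frac er\,\bar V_0(b)\le\frac er\,\bar V_S(b).
\]
For every $r\in(0,1)$ and $\varepsilon>0$, there are an economy and a budget $b<1$ with $V(b)>(e/r-\varepsilon)\bar V_S(b)$.
\end{proposition}

In the extreme economies, data multiply declared tax by almost $e/r$, and sharp frontiers realize almost none of the gain. Most revenue there comes from one class, while each other class mixes modest firms with very rich ones. The graded policy combines data audits with a very small rate of profit audits. This induces the rich firms to leave the low reports, so their data need not be checked. By Proposition~\ref{prop:intensive}(ii), the combination is essential.

\begin{corollary}
For every $r\in(0,1)$ and $\varepsilon>0$, there are an economy and a budget $b<1$ with $V(b)>0$ at which every affordable exclusive policy collects at most $(r+\varepsilon)V(b)$.
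\end{corollary}

\begin{remark}[Cheap verification]
Large losses require a budget that is not large relative to $r$. Given a graded policy, take an infinite frontier and random cutoffs with $\Pr(z_d>t)=R_d'(t)$. This lottery collects $\E R_d(t)\ge X$ and costs at most $r+(1-r)C$. By concavity, $\bar V_S(b)\ge\frac{b}{r+(1-r)b}\bar V(b)$ in every economy.
\end{remark}

\section{Literature}\label{sec:lit}

The model and the idea of a frontier common to all classes are due to HFC. Cutoff audit rules go back to Reinganum and Wilde (1985). S\'anchez and Sobel (1993) solve the revenue-maximizing problem for one class and find at most three audit groups. The link between audit rates and slopes in \eqref{eq:tangent} is their envelope argument. Scotchmer (1987) and Macho-Stadler and P\'erez-Castrillo (2002) study audit classes and signals that taxpayers cannot manipulate.

Townsend (1979) observed that random verification can outperform deterministic verification, and our illustrative example is an instance. Border and Sobel (1987), Mookherjee and Png (1989) and Chander and Wilde (1998) characterize random audits with one-dimensional types. Concave payment schedules and the slope formula for $v_R$ are adapted from this work, especially from Chander and Wilde. When the class reveals the liability, HFC's problem essentially reduces to that setting, and sharp frontiers correspond to debt contracts. We claim no novelty for the superiority of random audits as such. Our contribution is the exact size of the loss with two instruments and two dimensions of private information, together with the solution in Proposition~\ref{prop:extensive}.

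Public lotteries as a way to concavify enforcement appear in Lazear (2006) and in Eeckhout, Persico and Todd (2010). Jia (2026) interprets random caps as lotteries over debt contracts, in a delegation model without audit costs. Ebrahimi and Franceschetti (2026) design a linear classifier jointly with audits of manipulable features, with different payoffs and instruments. Our proofs also use the single-crossing criterion of Karlin and Novikoff (1963) and elementary properties of monotone hazard rates (Barlow and Proschan, 1975), which we derive where needed.

\section{Conclusion}\label{sec:conclusion}

Manipulable classification leads to a verification rule common to all classes, but the rule need not be a step. With public lotteries, a step is optimal under an increasing index and can lose a factor of $e$, but no more, under a decreasing one. Two problems remain open here: finding the best graded frontier for a given economy with a decreasing index, and solving the increasing case below $b^*$ when lotteries are prohibited.

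\section*{Appendix}
\appendix

\section{Omitted proofs}\label{app:proofs}

By Lemma~\ref{lem:graded}, it suffices to bound the performance of a graded policy $(U,(R_d))$. We fix one throughout.

\subsection{Random sharp frontiers}

Define
\[
\tilde v(x)=\sup_{t>0}\frac{(U(t)-x)^+}{t}\le v_U(x),\qquad g(t)=\tilde v(U(t)).
\]
The function $\tilde v:[0,\infty)\to[0,1]$ is convex, nonincreasing and lower semicontinuous, hence continuous. So there is a random frontier $\hat Z\in[0,\infty]$ with $\Pr(\hat Z>t)=g(t)$. Concavity of $U$ gives $g\le U'$. Moreover, for every fixed $t$,
\begin{equation}\label{eq:e}
\E\min\{t,\hat Z\}=\int_0^t g(s)\,ds\ge\int_0^t\frac{U(es)-U(s)}{es}\,ds=\frac1e\int_t^{et}\frac{U(s)}s\,ds\ge\frac{U(t)}e.
\end{equation}

\begin{lemma}\label{lem:cap}
Let class $d$ have a decreasing index, and let $z_d\in[0,\infty]$ be the least value for which $K_d=\min\{U,z_d\}$ satisfies $\E_dK_d=\E_dR_d$. Then
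\begin{equation}\label{eq:cap}
\E_d\tilde v(K_d)\le\E_d\tilde v(R_d),\qquad \E_dK_d'\le\E_dR_d'.
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript. Let $\bar\ell=\sup\{U(t):S(t)>0\}$. By continuity, $z$ exists and $z\le\bar\ell$. The function $D(\ell)=\Pr(K>\ell)-\Pr(R>\ell)$ is nonnegative below $z$, nonpositive above $z$, and zero above $\bar\ell$. Its integral is zero. So every nondecreasing $\varphi$ on $(0,\bar\ell)$ with $\varphi D$ integrable satisfies
\[
\int\varphi D=\int(\varphi-\varphi(z))D\le0.
\]
(If $z$ is an endpoint, $D=0$ almost everywhere and the conclusion is immediate.) Taking $\varphi=\tilde v'$ gives the first inequality.

For the second, let $h=f/S$ and $u(\ell)=\min\{t:U(t)\ge\ell\}$, and take $\varphi=h\circ u$. Since $u(R(t))\le t$,
\[
\int\varphi(\ell)\Pr(R>\ell)\,d\ell=\int\varphi(R(t))R'(t)S(t)\,dt\le\int hR'S\,dt=\E R'.
\]
For $K$ in place of $R$ this is an equality, because $u(K(t))=t$ wherever $K'(t)>0$. Hence $\E K'\le\E R'$.
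\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:intensive}(i) and (ii)]
In case (i), take $K_d$ from Lemma~\ref{lem:cap}. In case (ii) the policy is capped, and we take $K_d=R_d$. In both cases $K_d=\min\{U,z_d\}$, $\E_dK_d=\E_dR_d$, and \eqref{eq:cap} holds. Let $s_d=\inf\{t:U(t)\ge z_d\}\in[0,\infty]$, so that $K_d(t)=U(\min\{t,s_d\})$.

Draw $\hat Z$ publicly and use the sharp policy with frontier $\hat Z$ and cutoffs $\min\{\hat Z,s_d\}$. By \eqref{eq:e}, type $(t,d)$ declares at least $K_d(t)/e$ on average. The lottery therefore collects at least $\E R_d(t)/e\ge X/e$. The expected cost of type $(t,d)$ is
\[
(1-r)g(t)\one\{t<s_d\}+r\,g(\min\{t,s_d\})\le(1-r)K_d'(t)+r\,\tilde v(K_d(t)).
\]
By \eqref{eq:cap} and $\tilde v(R_d)\le v_U(x_{R_d})$, total expected cost is at most $C$. Thus $X\le e\bar V_S(C)$. In case (i) this gives $V\le e\bar V_S$, and then $\bar V\le e\bar V_S$ because the right side is concave.
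\end{proof}

\begin{proof}[Proof of the inequalities in Proposition~\ref{prop:value}]
Use $\hat Z$ as the cutoff in every class. By \eqref{eq:e}, this collects at least $\E U(t)/e\ge X/e$. It costs $\E\tilde v(U(t))\le\E v_U(x_{R_d}(t))\le C/r$. So $X\le e\bar V_0(C/r)$, and the first inequality follows by concavity. The second holds because $\bar V_0$ is concave and nonnegative, and the third because $V_0\le V_S$.
\end{proof}

\subsection{Increasing enforcement index}

Consider a class with an increasing index and schedule $R$. Its survival function $S$ is log-convex, hence convex. Put $N(z)=\int_z^\infty S$. Then
\begin{equation}\label{eq:mrl}
\frac{N(z)}{S(z)}=\E[I(t)\mid t>z]\ge\max\{I(z),m\}.
\end{equation}
Let $P=\E R'(t)$ be the class's average profit-audit rate and $X=\E x_R(t)$ its declared tax. Take $Z$ as in \eqref{eq:Z}, independent of $t$. We have $P=1-\E S(Z)$ and $\E R(t)=m-\E N(Z)$. Also, $R-x_R=R'\cdot(t-x_R)$ by \eqref{eq:tangent}. Therefore
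\begin{equation}\label{eq:loss}
mP-X=\E\Lambda(Z),\qquad
\Lambda(z)=N(z)-mS(z)+\int_0^z(t-x_R(t))f(t)\,dt\ge0.
\end{equation}

The next lemma bounds the tax gap of such a class from below.

\begin{lemma}\label{lem:potential}
Consider a class with an increasing index and schedule $R$, and put $W(t)=t-R(t)$. Let $Y$ be nondecreasing and $1$-Lipschitz on $[0,\infty)$ with $Y(0)=0$. Let $Q$ be measurable, with $0\le Q\le Y'$ and $QY\le WY'$ almost everywhere. Then
\[
\int_0^\infty Q(t)S(t)\,dt\le\E[t-x_R(t)].
\]
\end{lemma}

\begin{proof}
Define
\[
\psi(w,y,i)=\int_0^y\Bigl[\one\{s\le w\}+\one\{s>w\}\frac{wi}{s(i+s)}\Bigr]ds,
\qquad \Psi(t)=\psi(W(t),Y(t),I(t)).
\]
The integrand lies in $[0,1]$ and is nondecreasing in $w$ and $i$. So $\Psi$ is nondecreasing and $0\le\Psi(t)\le t$. Its almost-everywhere derivative satisfies $\int_0^t\Psi'\le\Psi(t)$, which gives $\int\Psi'S\le\E\Psi<\infty$. It thus suffices to show that, almost everywhere,
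\begin{equation}\label{eq:pointwise}
IQ\le t-x_R+I\Psi'-\Psi,
\end{equation}
since multiplying by $f$ and integrating then proves the lemma.

On the set where $Y\le W$ we have $\Psi=Y$, hence $\Psi'=Y'\ge Q$ almost everywhere. There $t-x_R\ge W\ge Y$, so \eqref{eq:pointwise} holds. Where $Y>W=0$, we have $Q=\Psi=0$, and it holds again.

It remains to consider a point of differentiability with $Y>W>0$. As $\psi$ is homogeneous of degree one, we may choose units in which $I=1$ at this point. Put
\[
q=W'\in(0,1],\qquad \alpha=\frac W{1+W},\qquad\beta=\frac Y{1+Y},\qquad \ell=\log\frac\beta\alpha,\qquad u=\ell-\beta.
\]
Then $t-x_R=W/q$ and $\Psi=W(1+\ell)$. The partial derivatives are $\psi_w=\ell+\alpha$ and $\psi_y=W/Y-W(1-\beta)$. Growth in $I$ can only raise $\Psi$, so
\[
\Psi'\ge\psi_wq+\psi_yY'\ge(\ell+\alpha)q+Q-W(1-\beta).
\]
Hence \eqref{eq:pointwise} follows from
\begin{equation}\label{eq:elementary}
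W/q+(\ell+\alpha)q\ge W(2+u).
\end{equation}

Suppose first that $u\le0$. We have
\[
\ell+\alpha-W(1+u)=(1-W)\ell+W(\beta-\alpha)\ge0.
\]
This is clear for $W\le1$. For $W>1$ it follows from $\ell\le(\beta-\alpha)/\alpha$ and $(W-1)/\alpha=W-1/W$. Using $1/q\ge2-q$, the left side of \eqref{eq:elementary} is at least $W(2+uq)\ge W(2+u)$.

Suppose next that $u>0$. Since $\log\beta\le\beta-1$, we have $1+u\le\log(1+1/W)\le1/W$. In particular $W<1$, so $W\le2\alpha$. Thus
\[
W(1+u/2)^2\le W+uW(1+u)\le2\alpha+u\le\ell+\alpha.
\]
The left side of \eqref{eq:elementary} is at least $2\sqrt{W(\ell+\alpha)}\ge W(2+u)$.
\end{proof}

Write $A_d=\E_dv_U(x_{R_d}(t))$ for the average rate at which class $d$ is checked. Then $A_d\ge P_d$ and $C_d=(1-r)P_d+rA_d$.

\begin{lemma}\label{lem:pair}
If classes $c$ and $d$ have increasing indices and $m_c<\lambda\le m_d$, then
\[
\frac{X_d}{m_d}\le A_c+\frac{m_cP_c-X_c}{\lambda-m_c}.
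\]
\end{lemma}

\begin{proof}
Choose units with $\lambda=1$. Symbols without a class subscript refer to class $c$. Write $x=x_R$ and $q=1-R'$, so that $q$ is the distribution function of $Z$. The function $Q_U=1-v_U$ is nondecreasing and satisfies
\begin{equation}\label{eq:QU}
Q_U(x(t))\le q(t),\qquad Q_U(\xi)(t-\xi)\le t-U(t)\le t-R_d(t)\quad(0\le\xi\le t).
\end{equation}
Let $\tau=\inf\{t>0:I(t)\ge1\}\in[0,\infty]$. If $\tau<\infty$, put $\Theta=\sup_{\Delta\ge0}e^{-\Delta}Q_U(R(\tau)+\Delta)$. Define
\[
\hat Q(t)=Q_U(x(t))\ \text{ for }t<\tau,\qquad \hat Q(t)=\Theta\ \text{ for }t\ge\tau.
\]
This function is nondecreasing, since $x(t)\le R(\tau)$ for $t<\tau$.

\emph{Step 1: $\E_c\hat Q\le1-X_d/m_d$.}
Suppose $\tau<\infty$ and fix $\Delta\ge0$. Apply Lemma~\ref{lem:potential} to class $d$ with
\[
(Y(t),Q(t))=\begin{cases}
\bigl(t-R(t),\ Q_U(x(t))\bigr)&t<\tau,\\
\bigl(\tau-R(\tau),\ 0\bigr)&\tau\le t<\tau+\Delta,\\
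\bigl(t-R(\tau)-\Delta,\ Q_U(R(\tau)+\Delta)\bigr)&t\ge\tau+\Delta.
\end{cases}
\]
Its hypotheses follow from \eqref{eq:QU} and $t-R(t)=q(t)(t-x(t))$. We obtain
\[
\int_0^\tau Q_U(x(t))S_d(t)\,dt+Q_U(R(\tau)+\Delta)\,N_d(\tau+\Delta)\le m_d-X_d.
\]
By \eqref{eq:mrl}, $(\log N_d)'\ge-1$, so $N_d(\tau+\Delta)\ge e^{-\Delta}N_d(\tau)$. Taking the supremum over $\Delta$ gives $\int\hat QS_d\le m_d-X_d$. If $\tau=\infty$, the first line of the definition of $(Y,Q)$ gives this directly.

The probability density $S_d/m_d$ has survival function $N_d(t)/m_d\ge e^{-t}$. Class $c$ has hazard rate above one before $\tau$, so $S(t)\le e^{-t}$ for $t\le\tau$. Since $\hat Q$ is a nondecreasing function of $\min\{t,\tau\}$, it follows that $\E_c\hat Q\le\int\hat QS_d/m_d$. This proves Step~1.

Because $\E_cQ_U(x(t))=1-A_c$, it remains by \eqref{eq:loss} to show that
\begin{equation}\label{eq:remaining}
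(1-m)\,\E_c[Q_U(x(t))-\hat Q(t)]\le\E\Lambda(Z).
\end{equation}
This is trivial if $\tau=\infty$, so let $\tau<\infty$. For $z>\tau$ put
\[
\theta(z)=q(\tau)/q(z),\qquad \omega(z)=1+\theta(z)(z-\tau-1)^+,
\]
with $\theta\equiv0$ if $q(\tau)=0$. The function $\theta$ is nonincreasing, with values in $[0,1]$.

\emph{Step 2: $\E_c[Q_U(x(t))-\hat Q(t)]\le\E[S(Z)\omega(Z);\tau<Z<\infty]$.}
Fix $t>\tau$, and write $\theta=\theta(t)$ and $\Delta=(x(t)-R(\tau))^+$. The definition of $\Theta$ and \eqref{eq:QU} give
\[
Q_U(x(t))-\Theta\le Q_U(x(t))(1-e^{-\Delta})\le q(t)(1-e^{-\Delta}).
\]
By \eqref{eq:Z}, $\E[\min\{Z,\tau\};Z\le t]=R(\tau)-\tau(1-q(t))\le q(t)R(\tau)$, and hence
\[
q(t)\Delta\le\E[Z-\tau;\ \tau<Z\le t].
\]
We also have $1-e^{-\Delta}\le(1-\theta)^2+\theta\Delta$. This is clear for $\theta=0$. Otherwise it follows from the tangent bound $e^{-\Delta}\ge\theta(1-\Delta-\log\theta)\ge\theta(2-\theta-\Delta)$. Since $q(t)(1-\theta)=\Pr(\tau<Z\le t)$, these three bounds yield
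\[
Q_U(x(t))-\Theta\le\E[1+\theta(t)(Z-\tau-1);\ \tau<Z\le t]\le\E[\omega(Z);\ \tau<Z\le t].
\]
Integrating against $f(t)$ proves Step~2.

\emph{Step 3: $\Lambda(z)\ge(1-m)S(z)\omega(z)$ for $\tau<z<\infty$.}
For $t\in(\tau,z)$ we have $q(z)(t-x(t))\ge t-R(t)\ge q(\tau)(t-\tau)$. So $t-x(t)\ge\theta(z)(t-\tau)$. Also, $N(z)\ge S(z)$ by \eqref{eq:mrl}. Therefore
\[
\Lambda(z)\ge(1-m)S(z)+\theta(z)\Bigl[N(z)-S(z)+\int_\tau^z(t-\tau)f(t)\,dt\Bigr].
\]
The bracket is nonnegative and equals $N(\tau)-(z-\tau+1)S(z)$. Convexity of $S$ gives $N(\tau)\ge\int_\tau^{2z-\tau}S\ge2(z-\tau)S(z)$. So the bracket is at least $(z-\tau-1)^+S(z)$. As $0<1-m\le1$, Step~3 follows.

Steps~2 and~3, together with $\Lambda\ge0$, prove \eqref{eq:remaining}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extensive}]
Let $V^*$ denote the right side of \eqref{eq:solution}, as a function on $[0,1]$. The stated policies attain it. The function $M$ is continuous, concave and strictly increasing. By the choice of $a^*$, so is $V^*$, and $V^*(r+(1-r)a)\ge M(a)$ for all $a$. Let $\lambda>0$ be a supergradient of $V^*$ at $b$. Then $V^*(b)-\lambda b\ge V^*(0)=0$, and
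\[
J:=\E\max\{m_d-\lambda,-\lambda r\}=\max_a\{M(a)-\lambda(r+(1-r)a)\}\le V^*(b)-\lambda b.
\]

Let the graded policy have cost $C\le b$. Put $w=\sup\{X_d/m_d:m_d\ge\lambda\}\in[0,1]$, with $w=0$ if there is no such class. If $m_d\ge\lambda$, then $C_d\ge P_d\ge X_d/m_d$ by \eqref{eq:loss}, so
\[
X_d-\lambda C_d\le\frac{X_d}{m_d}(m_d-\lambda)\le w(m_d-\lambda).
\]
If $m_d<\lambda$, put $\sigma=\min\{\lambda-m_d,\lambda r\}$. Then
\[
\lambda C_d=\lambda P_d+\lambda r(A_d-P_d)\ge(\lambda-\sigma)P_d+\sigma A_d\ge m_dP_d+\sigma A_d.
\]
By \eqref{eq:loss} and Lemma~\ref{lem:pair},
\[
X_d-\lambda C_d\le-\sigma\Bigl[A_d+\frac{m_dP_d-X_d}{\lambda-m_d}\Bigr]\le-\sigma w.
\]
In both cases $X_d-\lambda C_d\le w\max\{m_d-\lambda,-\lambda r\}$. Averaging over classes,
\begin{equation}\label{eq:final}
X\le\lambda b+wJ\le\lambda b+w\,(V^*(b)-\lambda b)\le V^*(b).
\end{equation}
So $V\le V^*$ on $(0,1)$. Extend $V^*$ by the constant $\E t$ beyond $1$. It remains concave and majorizes $V$, which proves \eqref{eq:solution}.

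Finally, let $b>b^*$. Then $V^*(b)>\lambda b$, since otherwise $V^*(b^*)/b^*\le\lambda=V^*(b)/b$, contrary to the choice of $a^*$. Under a sharp policy with a finite frontier $\hat z$, \eqref{eq:mrl} gives
\[
X_d/m_d\le1-N_d(\hat z)/m_d\le1-e^{-\hat z/\lambda}\quad\text{whenever }m_d\ge\lambda.
\]
Thus $w<1$, and the last inequality in \eqref{eq:final} is strict.
\end{proof}

\section{Worst-case economies}\label{app:examples}

Each construction starts from a bounded positive liability $t^\circ$ that is discrete within classes. \emph{Economy $k$} has liability $t=t^\circ\xi_k$, where $\xi_k$ is independent of $(t^\circ,d)$ and $\Pr(\xi_k>s)=\exp(-s^k)$. This economy has conditional densities. If $t^\circ$ is a function of $d$ and $k>1$, every class is Weibull with a strictly decreasing index. As $k\to\infty$, $\xi_k\to1$ in mean. For $s$ uniform on $(0,1]$ and independent of $\xi_k$, the limit distribution is continuous, so
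\begin{equation}\label{eq:uniform}
\Pr(s\xi_k<z)\to\min\{z,1\}\quad\text{uniformly in }z\in[0,\infty].
\end{equation}
For a graded policy, let $X^\circ$ and $C^\circ$ be the expectations of $x_{R_d}$ and of \eqref{eq:cost}, evaluated at $t^\circ$.

\begin{lemma}\label{lem:smooth}
If $X'<X^\circ$ and $b>C^\circ$, then for all large $k$ some graded policy collects at least $X'$ at cost at most $b$ in economy $k$. It is capped if the original policy is.
\end{lemma}

\begin{proof}
For $\delta\in(0,1)$, replace each schedule $R$, including $U$, by $\delta R(\cdot/\delta)$. Type $t$ now declares $\delta x_{R_d}(t/\delta)$, and its cost is \eqref{eq:cost} evaluated at $t/\delta$. Declarations are nondecreasing in liability, while \eqref{eq:cost} is nonincreasing and at most one. Hence $X\ge\delta\Pr(\xi_k\ge\delta)X^\circ$ and $C\le C^\circ+\Pr(\xi_k<\delta)$. Take $\delta$ close to one and then $k$ large.
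\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Fix $\eta\in(0,1/4)$ and let $d$ be uniform on $[0,1]$. Let $t^\circ\in[\eta,1]$ be a smooth function of $d$, equal to $\eta$ for $d\le1/2$ and to $1$ for $d\ge1/2+\eta$. Put $w=1-4\eta$ and $b=r(1-\eta)/2$.

Take $U(t)=w\min\{t,1\}$, with $R_d=U$ for $d\ge1/2+\eta$ and $R_d=0$ otherwise. This capped policy has $X^\circ=w(1/2-\eta)$ and $C^\circ=rw(1/2+\eta)<b$. By Lemmas~\ref{lem:graded} and~\ref{lem:smooth}, an affordable exclusive policy collects at least $X^\circ-\eta$ for large $k$.

By \eqref{eq:sharp}, an affordable sharp policy has $\Pr(\eta\xi_k<\hat z)\le1-\eta$. For large $k$ this forces $\hat z\le2\eta$, so $V_S(b)\le2\eta$. Both $X^\circ$ and $\E t^\circ$ tend to $1/2$ as $\eta\to0$, which proves the claim.
\end{proof}

The other two constructions use a logarithmic schedule. For an integer $n\ge2$, let $s_0=e^{-n}/n$ and
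\[
U(t)=\begin{cases}
t/n&t\le s_0,\\
(s_0/n)\bigl(1+\log(t/s_0)\bigr)&s_0\le t\le1/n,\\
U_\infty:=s_0(1+1/n)&t\ge1/n.
\end{cases}
\]
Since $U(t)\le t/n$, we have $v_U\le\frac n{n-1}\tilde v$. The value $\tilde v(U(s))$ is at most $1/n$ for $s\le s_0$, and it is zero for $s\ge1/n$. In between it is at most $s_0/(nes)$, because $\max_t t^{-1}\log(t/s)=1/(es)$. Therefore
\begin{equation}\label{eq:log}
\frac n{n-1}\int_0^1\tilde v(U(s))\,ds\le\Gamma_n:=\frac{n\,s_0}{n-1}\Bigl(\frac1n+\frac1e\Bigr),
\qquad \lim_{n\to\infty}\frac{U_\infty}{\Gamma_n}=e.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:intensive}(iii)]
Let $t^\circ=d$ be uniform on $(0,1]$, and take the capped policy $R_d=\min\{U,U(d)\}$. Type $t^\circ=d$ declares $U(d)$ and faces no profit audit. So $X^\circ\ge(1-1/n)U_\infty$ and $C^\circ\le r\Gamma_n$.

By \eqref{eq:sharp} and \eqref{eq:uniform}, sharp policies in economy $k$ satisfy $X\le\min\{\hat z,1\}+o(1)$ and $C\ge r\min\{\hat z,1\}-o(1)$, uniformly as $k\to\infty$. Hence $\bar V_S(b)\le b/r+o(1)$. Choose $n$ large, then $b$ slightly above $r\Gamma_n$, and then $k$ large. Lemmas~\ref{lem:graded} and~\ref{lem:smooth} and \eqref{eq:log} give the claim.
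\end{proof}

\begin{proof}[Proof of tightness in Proposition~\ref{prop:value}]
Let $L\ge2$ and $\eta=L^{-2}$. With probability $1-\eta$, the class is $d=0$ and $t^\circ=1$. Otherwise $d$ is uniform on $(0,1]$, and $t^\circ$ equals $d$ with probability $r$ and $L$ with probability $1-r$.

Take $R_0=U$. For $d>0$, obtain $R_d$ from $U$ by replacing its graph over $[d,L]$ with the chord. Then $R_d$ is a schedule and $R_d\le U$. Firms in class $0$, and firms with $t^\circ=L$, declare $U_\infty$ and cost nothing. For the remaining firms, $R_d'(d)\to0$ and $x_{R_d}(d)\to U(d)$ as $L\to\infty$. Continuity of $\tilde v$, bounded convergence and \eqref{eq:log} give
\[
X^\circ\ge(1-\eta)U_\infty,\qquad C^\circ\le\eta r\,(r\Gamma_n+\epsilon_L),
\]
where $0\le\epsilon_L\to0$ as $L\to\infty$ with $n$ fixed.

Now consider a sharp policy in economy $k$. For $d>0$ we have $F_d(\hat z)\ge r\Pr(d\xi_k<\hat z)$, so the first cost bound in \eqref{eq:sharp} gives $C_d\ge r\Pr(d\xi_k<\hat z)$. Also $\E t^\circ\le1+1/L$. Uniformly as $k\to\infty$,
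\[
C\ge\eta r\min\{\hat z,1\}-o(1),\qquad X\le(1+1/L)\min\{\hat z,1\}+o(1).
\]
Hence $\bar V_S(b)\le(1+1/L)\,b/(\eta r)+o(1)$. Take $b$ slightly above $\eta r(r\Gamma_n+\epsilon_L)$ and $k$ large. By Lemma~\ref{lem:smooth}, the ratio $V(b)/\bar V_S(b)$ can be made to exceed any number below
\[
\frac{(1-\eta)U_\infty}{(1+1/L)(r\Gamma_n+\epsilon_L)}.
\]
This expression tends to $e/r$ as first $L\to\infty$ and then $n\to\infty$.
\end{proof}

\section*{References}
\small

Barlow, R. E. and F. Proschan (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

Border, K. C. and J. Sobel (1987). Samurai accountant: A theory of auditing and plunder. \emph{Review of Economic Studies} 54, 525--540.

Chander, P. and L. L. Wilde (1998). A general characterization of optimal income tax enforcement. \emph{Review of Economic Studies} 65, 165--183.

Ebrahimi, R. and M. Franceschetti (2026). Strategic classification has a missing lever: Audit risk. arXiv:2609.22534.

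Eeckhout, J., N. Persico and P. E. Todd (2010). A theory of optimal random crackdowns. \emph{American Economic Review} 100, 1104--1135.

H\"am\"al\"ainen, S., E. Ferraz and S. Castillo Ramos (2026). Optimal hybrid tax enforcement. arXiv:2611.10851.

Jia, Z. (2026). Random cap: Optimal informationally robust delegation. arXiv:2608.19846.

Karlin, S. and A. Novikoff (1963). Generalized convex inequalities. \emph{Pacific Journal of Mathematics} 13, 1251--1279.

Lazear, E. P. (2006). Speeding, terrorism, and teaching to the test. \emph{Quarterly Journal of Economics} 121, 1029--1061.

Macho-Stadler, I. and J. D. P\'erez-Castrillo (2002). Auditing with signals. \emph{Economica} 69, 1--20.

Mookherjee, D. and I. Png (1989). Optimal auditing, insurance, and redistribution. \emph{Quarterly Journal of Economics} 104, 399--415.

Reinganum, J. F. and L. L. Wilde (1985). Income tax compliance in a principal--agent framework. \emph{Journal of Public Economics} 26, 1--18.

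S\'anchez, I. and J. Sobel (1993). Hierarchical design and enforcement of income tax policies. \emph{Journal of Public Economics} 50, 345--369.

Scotchmer, S. (1987). Audit classes and tax enforcement policy. \emph{American Economic Review} 77(2), 229--233.

Townsend, R. M. (1979). Optimal contracts and competitive markets with costly state verification. \emph{Journal of Economic Theory} 21, 265--293.

\end{document}
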